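# The error threshold of approximately convex optimization on every convex body

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the minimization of a Lipschitz convex function from values that carry an adversarial error of size at most $\Delta$. Risteski and Li found the largest $\Delta$ that a polynomial number of queries can tolerate on the Euclidean ball, and asked which parameter of a general convex body governs this threshold. We identify such a parameter. It is defined by a martingale transport problem inside the body, and it determines the threshold of randomized algorithms up to absolute constants, for every body and every norm. We then compute the threshold, up to logarithms, on the $\ell_p$ ball for $\ell_q$-Lipschitz functions, for all $1\le p\le q\le2$. For $1<p=q\le2$ it is $\max\{\epsilon^{1+p/(2p-2)}/\sqrt d,\ \epsilon/d\}$, whereas the Gaussian smoothing guarantee is $\epsilon^2/d^{1/p}$. The improvement comes from a polynomial-time method that perturbs its iterate by Poisson jumps and learns their intensities.

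**Index terms:** Approximately convex functions, zeroth-order optimization, erroneous oracles, martingale transport, query complexity.

## I. Introduction

We consider minimizing a 1-Lipschitz convex function $f$ over a convex body $K\subset\mathbb R^d$ when each evaluation of $f$ may be wrong by up to $\Delta$. Such errors arise when the objective is a nonlinear statistic of a finite batch, the value of an inner problem that is solved inexactly, or a loss that is only close to convex. Repeating a query does not remove them. The basic question is how large $\Delta$ can be before finding an $\epsilon$-minimizer takes superpolynomially many queries.

An error of order $\epsilon/d$ can be tolerated [2]. On the Euclidean unit ball the threshold is $\max\{\epsilon^2/\sqrt d,\epsilon/d\}$, up to logarithms [1]. The authors of [1] note that the answer depends on the body, and leave open which property of the body controls it.

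Our first contribution answers this question. We define a number $H$ by a transport problem in $K$. One unit of mass must reach a random target through an almost-martingale step, and the mass that is moved must reveal little about the target. The number $H$ measures how much mass this takes. We show that the threshold is $\epsilon/H$, up to absolute constants in the error and the accuracy, and up to a polynomial in the query budget.

Our second contribution is an explicit answer for $\ell_p$ balls, shown in Table I. Here we give a polynomial-time algorithm and a lower bound for all randomized algorithms. In the standard $\ell_p$ geometry, the dimension enters as $\sqrt d$ for every $p\in(1,2]$, and the geometry changes only the power of $\epsilon$.

**Table I.** Tolerable error with polynomially many queries, ignoring logarithms. Each entry in the last five rows is to be replaced by $\epsilon/d$ when that is larger. Entries marked † follow from Gaussian smoothing [4], [5] if queries slightly outside $K$ are allowed.

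| Domain | Lipschitz norm | Earlier guarantee | Threshold proved here |
|---|---|---|---|
| any body | any | $\epsilon/d$ [2] | $\epsilon/H$ (Theorems 1, 2) |
| $B_2$ | $\ell_2$ | $\epsilon^2/\sqrt d$, tight [1] | $\epsilon^2/\sqrt d$ |
| $B_p$, $1<p<2$ | $\ell_p$ | $\epsilon^2/d^{1/p}$ † | $\epsilon^{1+\frac p{2p-2}}/\sqrt d$ |
| $B_p$, $1<p<2$ | $\ell_2$ | $\epsilon^2/\sqrt d$ † | $\max\{\epsilon^{\frac{5p-2}{3p-2}}d^{-\frac{2p-2}{3p-2}},\ \epsilon^{\frac{2+p}{2-p}}\}$ |
| $B_1$ | $\ell_2$ | $\epsilon^2/\sqrt d$ † | $\epsilon^3$ |
| $B_1$ | $\ell_1$ | $\epsilon/d$ [2] | $\epsilon/d$ |

*Related work.* The closest papers are [1] and [2]. Lower bounds for erroneous oracles also appear in [3]. The recent papers [6], [7] study how much systematic error is admissible on top of stochastic noise, and [7] treats general convex bodies. Our aim is different: matching upper and lower bounds for each individual body.

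Algorithm 1 follows the kernel method of [8], with the kernel chosen by an optimization problem as in [9]. Query and decision problems have been characterized by statistical dimensions [10] and by decision-estimation coefficients [11], [12], and we use the reference-instance argument that underlies those results. Those quantities range over families of problem instances. Ours involves only measures on $K$, which is made possible by the transport duality of [13].

Algorithm 2 uses a one-point gradient estimate in the spirit of [14]. Its sparse jumps recall Maurey's sampling argument [15], and its analysis uses the Poisson identity of the Chen–Stein method [16]. Our explicit lower bound masks distant queries with a wall function, a device used in [17].

Section II defines the oracles and the parameter $H$. Sections III and IV state the results for general bodies and for $\ell_p$ balls. Section V applies them to batch estimates, Section VI contains the proofs, and Section VII concludes.

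**Notation.** We write $[u]_+$ and $[u]_-$ for positive and negative parts, taken coordinatewise. The unit $\ell_p$ ball of $\mathbb R^d$ is $B_p$, and $\mathbf 1_S$ is the indicator vector of $S$. A unit point mass at $x$ is $\delta_x$. The letters $c,C$ denote absolute constants.

## II. Erroneous oracles and concealed transports

Fix a norm $\|\cdot\|$ and a compact convex set $K\subset\mathbb R^d$ of diameter $D$. Let $\mathcal F$ be the class of convex 1-Lipschitz functions on $K$. All queries must lie in $K$.

### A. Oracle definitions

**(O1) Fixed error.** A query $y$ returns $\tilde f(y)$, where $\tilde f$ is a fixed Borel function with $|\tilde f-f|\le\Delta$ on $K$.

**(O2) Adaptive error with noise.** A query $y$ returns a random number $A$. Its conditional mean, given everything that has happened so far, is within $\Delta$ of $f(y)$. Both $|A|$ and $|f|$ are at most a known number $B\ge D$.

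When $\Delta\le D$, subtracting the first answer from all later ones turns (O1) into a case of (O2) with $B=3D$. Our lower bounds hold for (O1).

### B. Performance metric

**Definition 1.** An error $\Delta$ is *$(\epsilon,N)$-tolerable* if some randomized algorithm makes $N$ queries to (O1) and returns $\hat x\in K$ with $\mathbb Ef(\hat x)-\min_Kf\le\epsilon$, for every $f\in\mathcal F$ and every admissible $\tilde f$.

### C. The parameter of the body

For finite measures $\alpha,\beta$ on $K$ of equal mass, the barycentric transport cost is
$$\mathsf T(\alpha,\beta)=\inf_\Gamma\int\Big\|x-\int z\,\Gamma(x,dz)\Big\|\,\alpha(dx),$$
where $\Gamma$ ranges over Markov kernels that carry $\alpha$ to $\beta$. Thus spreading mass by a martingale step is free, and only drift is charged.

**Definition 2.** Let $\theta$ have a finitely supported law $\pi$ on $K$. An *$(\epsilon,Q)$-concealed transport* for $\pi$ consists of a probability measure $\mu$ on $K$ and functions $w_\theta$ with $\int w_\theta\,d\mu=1$, such that

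- **(T1)** $\mathbb E_\theta\,\mathsf T\big([w_\theta]_+\mu,\ [w_\theta]_-\mu+\delta_\theta\big)\le\epsilon$;
- **(T2)** $\mathbb E_\theta w_\theta\ge0$ holds $\mu$-almost everywhere;
- **(T3)** $\mathbb E_\theta\int w_\theta^2\,d\mu\le Q$.

Its *mass* is $\mathbb E_\theta\int|w_\theta|\,d\mu$. Let $H(\epsilon,Q)$ be the supremum over $\pi$ of the infimum of this mass, with $\inf\emptyset=\infty$.

In (T1), the mass $[w_\theta]_+\mu$ makes one step with little drift. One unit lands on $\theta$, and the rest lands on $[w_\theta]_-\mu$. By (T2), on average over $\theta$, the rest only refills places from which mass was taken. Condition (T3) limits what these places reveal about $\theta$.

**Example 1.** Round $\theta$ to an $\epsilon$-net, let $\mu$ be the law of the rounded point, and let $w_\theta\mu$ be the point mass at the rounded point. This shows that $H(\epsilon,Q)=1$ once $Q$ reaches the covering number of $K$. It corresponds to exhaustive search.

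**Example 2.** Ignore the boundary of $K$ for this illustration. Let $\mu=\mathcal N(\bar\theta,\sigma^2I)$ with $\bar\theta=\mathbb E\theta$, and let $w_\theta(y)=1+\langle\theta-\bar\theta,y-\bar\theta\rangle/\sigma^2$. On the Euclidean ball the drift is at most $\sigma\sqrt d$ and the mass is at most $1+2/\sigma$. Taking $\sigma=\epsilon/\sqrt d$ gives the factor $\sqrt d/\epsilon$ of [1].

## III. General convex bodies

Let $0<\epsilon\le D$ and $H=H(\epsilon,Q)<\infty$. Put $\Lambda=d\log(3D/\epsilon)$ and $M=BQ/\epsilon$. Fix an $\epsilon$-net $\Theta\subset K$ with $\log|\Theta|\le\Lambda$.

**Algorithm 1: Exponential weights with concealed transports**

Let $\pi_1$ be uniform on $\Theta$, and let $\eta=\sqrt{8\Lambda/N}/(5BM)$. For $n=1,\dots,N$:

1. Choose an $(\epsilon,Q)$-concealed transport $(\mu,w)$ for $\pi_n$ of mass at most $2H$. Let $e_\theta$ be the cost for target $\theta$ in (T1), and put
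$$x_n=\int y\,\mathbb E_\theta w_\theta(y)\,d\mu(y),\qquad\beta_\theta=\frac\epsilon H\int|w_\theta|\,d\mu+\frac BM\int w_\theta^2\,d\mu.$$
2. Query $y_n\sim\mu$ and receive $A_n$.
3. Let $\hat w_\theta$ be $w_\theta$ clipped to $[-M,M]$. Define $\ell_n(\theta)$ by rounding
$$A_n\hat w_\theta(y_n)-\min\{e_\theta+\beta_\theta,\ B(M+1)\}$$
down to a multiple of $\epsilon$.
4. Set $\pi_{n+1}(\theta)\propto\pi_n(\theta)e^{-\eta\ell_n(\theta)}$.

Return $\hat x=\frac1N\sum_nx_n$.

**Theorem 1 (Sufficiency).** Suppose that $\Delta\le\epsilon/H(\epsilon,Q)$ and $N\ge13\Lambda Q^2(B/\epsilon)^4$. With the oracle (O2), Algorithm 1 satisfies
$$\mathbb Ef(\hat x)-\min_Kf\le10\epsilon.$$

*Proof.* See Section VI-B.

**Theorem 2 (Necessity).** If $\Delta>0$ is $(\epsilon,N)$-tolerable, then
$$H\big(\epsilon,\ (2+16DN/\Delta)^2\big)\le1+\frac{8\epsilon}\Delta.$$

*Proof.* See Section VI-C.

Since $H$ is nonincreasing in both arguments, the two theorems give the following characterization.

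**Corollary 1.** Consider any sequence of bodies and norms indexed by $d$, with $\Delta\le\epsilon\le D\le B/3$ and $B/\Delta\le\operatorname{poly}(d)$. The following are equivalent.

1. Polynomially many queries to (O1) achieve accuracy $O(\epsilon)$.
2. Polynomially many queries to (O2) achieve accuracy $O(\epsilon)$.
3. $H(O(\epsilon),\operatorname{poly}(d))=O(\epsilon/\Delta)$.

**Remark 1.** On every body, an adaptive adversary assisted by bounded noise has the same threshold as a fixed erroneous function. Algorithm 1 is efficient in queries only, and we make no claim about its running time.

## IV. The threshold on $\ell_p$ balls

Let $K=B_p$ and $\|\cdot\|=\|\cdot\|_q$, where $1\le p\le q\le2$. Put $a=1-1/p$ and $b=1-1/q$, so that $0\le a\le b\le1/2$. For $0<\epsilon\le1$, let $\Phi(\epsilon)$ be the largest real $k\in[1,d]$ satisfying
$$\epsilon k^{b-a}\le1\qquad\text{and}\qquad\epsilon k^{a+b}\le d^a.\tag{1}$$
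That is,
$$\Phi(\epsilon)=\min\Big\{d,\ (d^a/\epsilon)^{1/(a+b)},\ \epsilon^{-1/(b-a)}\Big\},$$
where a term whose exponent has a zero denominator is omitted. We show that the threshold is $\epsilon/\Phi(\epsilon)$, up to logarithms.

The algorithm has a parameter $\delta\in(0,1)$ and is needed only when $\Phi(\delta)<d$. In that case $\delta d^b>1$, so that
$$b>0,\qquad d\ge2,\qquad\delta^{-1/b}<d,\qquad1/\delta<\sqrt d.$$

Let $\mathcal T$ be the set of scales $t\in\{1,\frac12,\frac14,\dots\}$ with $t\ge\delta/d$ and $t^{q-p}\ge\delta^q$. Its size $J$ is at most $1+\frac32\log_2d$. The jump size at scale $t$ is
$$h_t=(\delta^qt^{p-1})^{1/(q-1)},\qquad\text{and it satisfies}\qquad t/d\le h_t\le\min\{t,\delta\}.\tag{2}$$

A *profile* is a nonnegative array $z=(z^+_{it},z^-_{it})$ indexed by $i\le d$ and $t\in\mathcal T$. Define
$$r_{it}(z)=z^+_{it}+z^-_{it},\qquad\theta_i(z)=\sum_t(z^+_{it}-z^-_{it}),\qquad u_i(z)=\sum_tt^{p-1}r_{it}(z).$$
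The algorithm works in the compact convex set $\mathcal Z$ of profiles with
$$\frac{\delta t}{dJ}\le r_{it}(z)\le2t,\qquad\sum_i\max\{|\theta_i(z)|^p,\ u_i(z)\}\le1.\tag{3}$$
A profile specifies both a point $\theta(z)\in B_p$ and the intensities of the perturbation around it.

**Algorithm 2: Poisson perturbations with learned intensities**

Take $z_1\in\mathcal Z$, a step size $\eta$, and $L=14\log d$. For $n=1,\dots,N$, with $r,\theta,u$ evaluated at $z_n$:

1. Draw independent Poisson variables $P^\pm_{it}$ with means $\nu_{it}=r_{it}/(2h_t)$. Put
$$W_i=\sum_th_t(P^+_{it}-P^-_{it}),\qquad Y_i=\operatorname{sign}(\theta_i)\big[|\theta_i|-\delta u_i^{1/q}\big]_++W_i.$$
2. Query $X_n=Y/\max\{1+2L\delta,\|Y\|_p\}$ and receive $A_n$.
3. With $\xi^\pm_{it}=(P^\pm_{it}-\nu_{it})/(\nu_{it}h_t)$, form the linear functions
$$v(z)=\sum_{i,t}(z^+_{it}\xi^-_{it}+z^-_{it}\xi^+_{it}),\qquad\rho(z)=\frac1d\sum_{i,t}\frac{r_{it}(z)}{r_{it}},\qquad G_n=A_nv+2\delta\rho.$$
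4. Let $z_{n+1}$ be the Euclidean projection of $z_n+\eta\nabla G_n$ onto $\mathcal Z$.

Return $\hat x=\frac1N\sum_nX_n$.

**Theorem 3 (Upper bound).** Let $0<\epsilon\le1$ and $\delta=\epsilon/(75\log(2d))$. The error $c\,\delta/\Phi(\delta)$ is $(\epsilon,N)$-tolerable with $N$ and the running time polynomial in $d$ and $1/\epsilon$. When $\Phi(\delta)<d$, Algorithm 2 achieves this with $c=1$.

*Proof.* See Section VI-D.

**Theorem 4 (Lower bound).** Let $0<\epsilon\le1/450$ and $N\ge1$. Every $(\epsilon,N)$-tolerable error satisfies
$$\Delta\le\frac{1920\,\epsilon\log(32N)}{\Phi(450\epsilon)}.$$

*Proof.* See Section VI-E.

**Remark 2.** For fixed $p,q$ and polynomial $N$, the two bounds differ by a power of $\log(d/\epsilon)$. The hard functions are defined on all of $\mathbb R^d$, so permitting queries outside $B_p$ would not raise the threshold.

**Remark 3.** The bodies $B_1$ and $B_2$ have the same Euclidean diameter and the same smallest enclosing ellipsoid. For $d\ge\epsilon^{-2}$, their thresholds in the Euclidean norm are nevertheless $\epsilon^3$ and $\epsilon^2/\sqrt d$, up to logarithms. No characterization based on the enclosing ellipsoid is therefore possible.

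## V. Application: Batch sizes for biased estimates

Suppose each value of $f$ is estimated from a batch of $m$ samples. Assume only that the estimate is bounded and has bias $O(m^{-1/2})$, as holds for the empirical conditional value-at-risk of a bounded loss at a fixed level. This is the oracle (O2).

In the sense of Corollary 1, the smallest batch size that permits optimization with polynomially many calls is of order $(H/\epsilon)^2$. For $1<p=q\le2$, this equals, up to logarithms,
$$\min\big\{d\,\epsilon^{-2-p/(p-1)},\ d^2\epsilon^{-2}\big\},$$
whereas the smoothing guarantee asks for $d^{2/p}\epsilon^{-4}$. On $B_1$ with the Euclidean norm, it is $\min\{\epsilon^{-6},d^2\epsilon^{-2}\}$. Necessity here refers to methods that rely only on the stated bias bound.

## VI. Proofs

### A. Results used from the literature

**Fact 1** (Transport duality [13]). For finite measures $\alpha,\beta$ on $K$ of equal mass,
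$$\mathsf T(\alpha,\beta)=\sup_{f\in\mathcal F}\Big(\int f\,d\alpha-\int f\,d\beta\Big).$$
The result is stated in [13] for functions on $\mathbb R^d$. The two versions agree because $y\mapsto\min_{x\in K}\{f(x)+\|y-x\|\}$ is a convex 1-Lipschitz extension of $f\in\mathcal F$.

**Fact 2** (Bounded differences). Let $Z$ be a function of independent Bernoulli variables with means $\nu_j$. Suppose that changing variable $j$ by one changes $Z$ by at most $c_j\le c_*$, and that $\sum_j\nu_jc_j^2\le V$. Then, for $\tau>0$,
$$\mathbb P\Big(|Z-\mathbb EZ|>\sqrt{2V\tau}+\tfrac23c_*\tau\Big)\le2e^{-\tau}.$$
This is Freedman's inequality [18] for the Doob martingale of $Z$. By binomial approximation, it also holds for Poisson variables.

**Fact 3** (Simulated annealing [2]). On $B_p$, the error $c\epsilon/d$ is $(\epsilon,N)$-tolerable with $N$ and the running time polynomial in $d$ and $1/\epsilon$.

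### B. Proof of Theorem 1

The rounding in step 3 leaves finitely many possible $\pi_n$, so the choice in step 1 raises no measurability issue. By (T2), $(\mathbb E_\theta w_\theta)\mu$ is a probability measure, and $x_n\in K$ is its mean.

Condition on the past at iteration $n$. Since $|w-\hat w|\le w^2/M$ and $\Delta\le\epsilon/H$,
$$\Big|\mathbb E[A_n\hat w_\theta(y_n)]-\int fw_\theta\,d\mu\Big|\le\beta_\theta.\tag{4}$$
Fact 1 gives $\int fw_\theta\,d\mu\le f(\theta)+e_\theta$. Hence $\mathbb E\ell_n(\theta)\le f(\theta)$ if the minimum in step 3 equals $e_\theta+\beta_\theta$. Otherwise $\ell_n(\theta)\le-B\le f(\theta)$, so the same inequality holds.

Averaging over $\theta\sim\pi_n$, we have $\mathbb E_\theta e_\theta\le\epsilon$ and $\mathbb E_\theta\beta_\theta\le3\epsilon$. By (4) and Jensen's inequality,
$$\sum_\theta\pi_n(\theta)\,\mathbb E\ell_n(\theta)\ge\int f\,\mathbb E_\theta w_\theta\,d\mu-\mathbb E_\theta(e_\theta+2\beta_\theta)-\epsilon\ge f(x_n)-8\epsilon.$$

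Since $M\ge1$, the losses lie in an interval of length $5BM$. Exponential weights therefore has regret at most $5BM\sqrt{N\Lambda/2}\le N\epsilon$ against every $\theta\in\Theta$ [19]. Taking expectations gives
$$\frac1N\sum_n\mathbb Ef(x_n)\le\min_\Theta f+9\epsilon\le\min_Kf+10\epsilon.$$
Convexity completes the proof. ∎

### C. Proof of Theorem 2

Fix $\pi$, an algorithm as in Definition 1, and a finite $(\Delta/4)$-net $\mathcal Y\subset K$. Put $M=4DN/\Delta$. We first derive an inequality for each family of objectives, and then exchange quantifiers.

*Step 1: a reference run.* Let $(f_\theta)$ be any family in $\mathcal F$ indexed by the support of $\pi$, and put $\bar f=\mathbb E_\theta f_\theta$. Run the algorithm on the exact values of $\bar f$. Let $\hat x$ be its output and $x=\mathbb E\hat x$. Let $\mu$ be the law of a uniformly chosen query, rounded to $\mathcal Y$.

For the objective $f_\theta$, consider the oracle that returns $\bar f$ where $|f_\theta-\bar f|\le\Delta$ and returns $f_\theta$ elsewhere. With the same random seed, this run agrees with the reference run unless the latter queries a point where $|f_\theta-\bar f|>\Delta$.

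Since $f_\theta-\bar f$ is 2-Lipschitz, its absolute value exceeds $\Delta/2$ at the rounding of such a point. The two runs therefore differ with probability at most
$$\frac{4N}\Delta\int\big[|f_\theta-\bar f|-\Delta/4\big]_+d\mu.$$
When they differ, the values of their outputs differ by at most $D$. Averaging over $\theta$ and using $\bar f(x)\le\mathbb E\bar f(\hat x)$, we obtain
$$\bar f(x)-\mathbb E_\theta f_\theta(\theta)\le\epsilon+M\,\mathbb E_\theta\int\big[|f_\theta-\bar f|-\Delta/4\big]_+d\mu.\tag{5}$$

*Step 2: minimax.* Let $\mathcal S$ be the set of triples $(x,\mu,(\sigma_\theta))$, where $x\in K$, $\mu$ is a probability measure on $\mathcal Y$, and each $\sigma_\theta$ is a signed measure with $|\sigma_\theta|\le M\mu$. This set is compact and convex. Define
$$\Psi=\bar f(x)-\mathbb E_\theta f_\theta(\theta)-\mathbb E_\theta\int(f_\theta-\bar f)\,d\sigma_\theta+\frac\Delta4\,\mathbb E_\theta|\sigma_\theta|(K).$$
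The function $\Psi$ is affine in the family $(f_\theta)$, and convex and continuous on $\mathcal S$.

For each family, (5) says that $\Psi\le\epsilon$ at the point of $\mathcal S$ with
$$\sigma_\theta=M\operatorname{sign}(f_\theta-\bar f)\,\mathbf 1\{|f_\theta-\bar f|>\Delta/4\}\,\mu.$$
By the minimax theorem [20], a single point of $\mathcal S$ satisfies $\Psi\le\epsilon$ for all families.

*Step 3: the transport.* At that point, set $\kappa_\theta=\delta_x-\sigma_\theta+\mathbb E_{\theta'}\sigma_{\theta'}$. Then every family satisfies
$$\mathbb E_\theta\Big[\int f_\theta\,d\kappa_\theta-f_\theta(\theta)\Big]+\frac\Delta4\,\mathbb E_\theta|\sigma_\theta|(K)\le\epsilon.\tag{6}$$
Taking the $f_\theta$ to be arbitrary constants shows that $\kappa_\theta(K)=1$. Taking them to be zero gives $\mathbb E_\theta|\sigma_\theta|(K)\le4\epsilon/\Delta$, and so $\mathbb E_\theta|\kappa_\theta|(K)\le1+8\epsilon/\Delta$.

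Let $w_\theta$ be the density of $\kappa_\theta$ with respect to $(\mu+\delta_x)/2$. Maximizing (6) separately over each $f_\theta$ and applying Fact 1 gives (T1). The identity $\mathbb E_\theta\kappa_\theta=\delta_x$ gives (T2). Finally, $|w_\theta|\le2+4M$ gives (T3) with the stated $Q$. ∎

### D. Proof of Theorem 3

If $\Phi(\delta)=d$, Fact 3 applies. Assume therefore that $\Phi:=\Phi(\delta)<d$ and $\Delta\le\delta/\Phi$. We reduce (O1) to (O2) as in Section II-A.

The three lemmas below concern one iteration, conditionally on the past. Write $z=z_n$ and $X=X_n$. Let $z'\in\mathcal Z$ be arbitrary, with $\theta'=\theta(z')$ and $r'=r(z')$.

**Lemma 1 (Size of the perturbation).** We have
$$\mathbb E\|W\|_q\le\delta,\qquad\mathbb E\|Y-\theta\|_q\le2\delta,\qquad\mathbb E\big[\|Y\|_p-1-2L\delta\big]_+^2\le16\delta^2e^{-L}.$$

*Proof.* Let $\gamma\in[1,2]$. Absolute moments of order $\gamma$ are subadditive over independent symmetric summands, because $|x+y|^\gamma+|x-y|^\gamma\le2|x|^\gamma+2|y|^\gamma$. Also, $P^+_{it}-P^-_{it}$ is an integer, so its moment of order $\gamma$ is at most its variance $r_{it}/h_t$. Hence $\mathbb E|W_i|^\gamma\le\sum_th_t^{\gamma-1}r_{it}$. By (2),
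$$\mathbb E|W_i|^p\le u_i,\qquad\mathbb E|W_i|^q\le\delta^qu_i.$$
Since $\sum_iu_i\le1$, the first two claims follow.

If $|\theta_i|\le\delta u_i^{1/q}$, then $Y_i=W_i$ and $\mathbb E|Y_i|^p\le u_i$. Otherwise, Minkowski's inequality and $(\mathbb E|W_i|^p)^{1/p}\le\delta u_i^{1/q}$ give $\mathbb E|Y_i|^p\le|\theta_i|^p$. Thus (3) yields $\mathbb E\|Y\|_p\le1$.

One jump changes $\|Y\|_p$ by at most $h_t\le\delta$, and
$$\sum_{i,t}2\nu_{it}h_t^2\le\delta^{2-q}\sum_{i,t}h_t^{q-1}r_{it}\le\delta^2.$$
Fact 2 gives $\mathbb P(\|Y\|_p>1+2\tau\delta)\le2e^{-\tau}$ for $\tau\ge2$. Integrating this tail from $\tau=L$ proves the third claim. ∎

**Lemma 2 (Size of the weights).** We have
$$\mathbb E|v(z')|\le2\Phi\,(J+\rho(z')),\qquad\mathbb Ev(z')^2\le32d^6.$$

*Proof.* Let $v_t$ and $\rho_t$ be the parts of $v(z')$ and $\rho(z')$ at scale $t$. Put $s=t^{-p}$ and $k=st/h_t$. By (2), we have $s\le k$ and $\delta k^b=s^a$.

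The variables $\xi^\pm_{it}$ are independent and centered, with $\mathbb E|\xi^\pm_{it}|\le2/h_t$ and variance $2/(r_{it}h_t)$. By (3), $\sum_ir'_{it}\le st$ and $r'_{it}\le2t$. Therefore
$$\mathbb E|v_t|\le2k,\qquad\mathbb Ev_t^2\le\frac{4t}{h_t}\sum_i\frac{r'_{it}}{r_{it}}=\frac{4dk}s\,\rho_t.\tag{7}$$

Let $\phi=\min\{k,\sqrt{dk/s}\}$. Then
$$\delta\phi^{b-a}\le\delta k^{b-a}=(s/k)^a\le1,\qquad\delta\phi^{a+b}\le\delta k^{b-a}(dk/s)^a=d^a.$$
So $\phi$ satisfies (1) at accuracy $\delta$. Since $\Phi<d$, it follows that $\phi\le\Phi$. Now (7) gives
$$\mathbb E|v_t|\le2\phi\max\{1,\sqrt{\rho_t}\}\le2\Phi(1+\rho_t).$$
Summing over $t$ proves the first claim.

For the second claim, use $t/h_t\le d$ and $r'_{it}/r_{it}\le2dJ/\delta$ in (7). This gives $\mathbb Ev(z')^2\le8d^3J^2/\delta\le32d^6$, since $J\le2d$ and $1/\delta\le d$. ∎

**Lemma 3 (Transport inequality).** Let $w=1-v(z')+v(z)$. For every $f\in\mathcal F$,
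$$\mathbb E[f(X)w]\le f(\theta')+(8+2L)\delta.$$

*Proof.* Extend $f$ to $\mathbb R^d$ as in Fact 1, and put $F(y)=f(y/(1+2L\delta))$. Let $g$ be a measurable selection of subgradients of $F$, and let $\bar g=\mathbb Eg(Y)$. By convexity,
$$\partial^\pm_{it}:=\frac{\mathbb E[F(Y\pm h_te_i)-F(Y)]}{h_t}\ge\pm\bar g_i.\tag{8}$$

A Poisson variable $P$ with mean $\nu$ satisfies $\mathbb E[P\varphi(P)]=\nu\,\mathbb E\varphi(P+1)$. This identity gives $\mathbb E[F(Y)\xi^\pm_{it}]=\partial^\pm_{it}$. Together with convexity, it also gives
$$\nu_{it}h_t\,\partial^\pm_{it}=\mathbb E\big[P^\pm_{it}\big(F(Y)-F(Y\mp h_te_i)\big)\big]\le\pm h_t\,\mathbb E[P^\pm_{it}g_i(Y)].$$
Summing over coordinates, scales and signs, and using Lemma 1, we get
$$\sum_{i,t}r_{it}(\partial^+_{it}+\partial^-_{it})\le2\,\mathbb E\langle g(Y),W\rangle\le2\delta.\tag{9}$$

By (8), $\mathbb E[F(Y)v(z')]\ge-\langle\bar g,\theta'\rangle$. By (8) and (9),
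$$\mathbb E[F(Y)v(z)]=\sum_{i,t}r_{it}(\partial^+_{it}+\partial^-_{it})-\sum_{i,t}(z^+_{it}\partial^+_{it}+z^-_{it}\partial^-_{it})\le2\delta-\langle\bar g,\theta\rangle.$$
The subgradient inequality at $Y$ and Lemma 1 give
$$F(\theta')\ge\mathbb EF(Y)+\langle\bar g,\theta'-\theta\rangle-2\delta.$$
Combining these three inequalities yields $\mathbb E[F(Y)w]\le F(\theta')+4\delta$.

It remains to pass from $F$ to $f$. Since $\|\theta'\|_q\le1$, we have $F(\theta')\le f(\theta')+2L\delta$. Also,
$$|f(X)-F(Y)|\le\big[\|Y\|_p-1-2L\delta\big]_+.$$
Lemma 2 gives $(\mathbb Ew^2)^{1/2}\le13d^3\le e^{L/2}$. By Lemma 1 and the Cauchy–Schwarz inequality, replacing $F(Y)$ by $f(X)$ costs at most $4\delta$. ∎

*Proof of Theorem 3.* We first construct a comparator from a minimizer $x^*$. Whenever $t\le|x^*_i|<2t$ for some $t\in\mathcal T$, place $|x^*_i|$ in the entry $(i,t)$ with the sign of $x^*_i$. Set all other entries to zero, and call this profile $z^\circ$.

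The omitted coordinates of $x^*$ are smaller than $t_0=\min\mathcal T$. Since $t_0/2\notin\mathcal T$, either $t_0<2\delta/d$ or $t_0^{q-p}\le(2\delta)^q$. In both cases the omitted coordinates have $\ell_q$ norm at most $2\delta$.

Let $z^{\rm u}$ have entries $t/(2dJ)$ for both signs, and put $z^*=(1-\delta)z^\circ+\delta z^{\rm u}$. Then $z^*\in\mathcal Z$ and $f(\theta(z^*))\le f(x^*)+3\delta$.

Since $\rho(z_n)=J$, Lemma 2 bounds the effect of the oracle error by
$$\Delta\,\mathbb E|v(z^*)-v(z_n)|\le8J\delta+2\delta\big(\rho(z^*)-\rho(z_n)\big).$$
The last term is exactly the one included in $G_n$. Lemma 3 with $z'=z^*$ therefore gives
$$\mathbb Ef(X_n)-f(x^*)\le\mathbb E[G_n(z^*)-G_n(z_n)]+(11+2L+8J)\delta.\tag{10}$$

Projected gradient ascent satisfies [21]
$$\frac1N\sum_n\big(G_n(z^*)-G_n(z_n)\big)\le\frac{\|z_1-z^*\|_2^2}{2\eta N}+\frac\eta{2N}\sum_n\|\nabla G_n\|_2^2.$$
By (2) and (3), both $1/h_t$ and $1/r_{it}$ are at most $d^C$. Hence $\|z_1-z^*\|_2^2$ and $\mathbb E\|\nabla G_n\|_2^2$ are at most $d^C$, after enlarging $C$. With $\eta=\delta d^{-C}$ and $N=\lceil d^{2C}/\delta^2\rceil$, the right-hand side has mean at most $\delta$.

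Averaging (10) and using convexity, we obtain
$$\mathbb Ef(\hat x)-f(x^*)\le(12+2L+8J)\delta\le75\,\delta\log d\le\epsilon.$$
Each iteration draws $2dJ$ Poisson variables of mean at most $d$ and projects onto the explicit convex set (3). The running time is therefore polynomial. ∎

### E. Proof of Theorem 4

Put $k=\lfloor\Phi(450\epsilon)\rfloor$ and, in this proof, $L=\log(32N)$. It suffices to show that $\Delta=960\epsilon L/k$ is not tolerable.

If $k<192L$, then $\Delta\ge2\epsilon$. The zero oracle is then admissible for both $2\epsilon y_1$ and $-2\epsilon y_1$, and the average error over these two objectives is $2\epsilon$. We may thus assume $k\ge192L$. Set
$$s=\min\{k/12,\ 16Ld/k\},\qquad t=(2s)^{-1/p},\qquad R=st.$$
Then $s\ge16L$, and (1) gives
$$R\ge\frac{s^a}2\ge\frac{\min\{k,d/k\}^a}{2\sqrt{12}}\ge64\epsilon k^b.\tag{11}$$

*Step 1: the objectives.* Let $S$ contain each coordinate independently with probability $s/d$. Call $S$ *regular* if $s/4\le|S|\le2s$. By Chernoff's bound, this fails with probability at most $2e^{-L}$. For regular $S$, define
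$$g_S(y)=\min_{\lambda,\zeta\ge0}\Big\{k\lambda+\sum_{i\notin S}[-y_i-\lambda]_+-\frac{s\zeta}4+\sum_{i\in S}[\zeta-y_i]_+\Big\},\tag{12}$$
$$\psi(y)=3k^b\|[y]_-\|_q+\sqrt{k/d}\,\|[y]_+\|_1-3R,\qquad f_S=\frac{16\epsilon}R\max\{g_S,\psi\}.$$

The function $g_S$ is finite, and it is convex as a partial minimum of a jointly convex function. Its $\lambda$ part is the sum of the $k$ largest values of $[y_i]_-$ outside $S$, which is $k^b$-Lipschitz in $\ell_q$. Its $\zeta$ part is $|S|^b$-Lipschitz, and $|S|\le k$.

The function $\psi$ is convex and $4k^b$-Lipschitz, because $\sqrt{k/d}\,d^b\le k^b$. By (11), $f_S\in\mathcal F$.

At the point $t\mathbf 1_S\in B_p$, the choice $\lambda=0$, $\zeta=t$ gives $g_S\le-R/4$, while $\psi\le-R$. Hence
$$\min_{B_p}f_S\le-4\epsilon.\tag{13}$$

*Step 2: far points.* Call $y$ *far* if
$$k^b\|[y]_-\|_q+\sqrt{k/d}\,\|[y]_+\|_1\ge3R.$$
Taking $\zeta=0$ in (12) shows that $g_S(y)\le2k^b\|[y]_-\|_q$. At a far point, therefore, $\psi(y)\ge\max\{g_S(y),0\}$. So $f_S(y)$ equals $f_0(y):=16\epsilon\psi(y)/R$, which is nonnegative and does not depend on $S$.

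*Step 3: the other points.* Fix a point $y$ that is not far, and put $h=3R/k$ and $\zeta_0=2h\sqrt{k/d}$. Then
$$\|[y]_-\|_q^q<kh^q,\qquad\|[y]_+\|_1<d\zeta_0/2.\tag{14}$$
For every $S$, let $g'_S(y)$ be the minimum in (12) restricted to $\lambda\le h$ and $\zeta\le\zeta_0$. It satisfies $g'_S(y)\ge-s\zeta_0/4\ge-R/8$.

By (14), fewer than $k$ coordinates have $y_i<-h$, so the restriction on $\lambda$ changes nothing. Also by (14), at least $d/2$ coordinates have $y_i\le\zeta_0$. Except with probability $e^{-s/16}\le e^{-L}$, the set $S$ contains at least $s/4$ of them. The expression in (12) is then nondecreasing for $\zeta\ge\zeta_0$, and $g_S(y)=g'_S(y)$.

Changing whether $i$ belongs to $S$ changes $g'_S(y)$ by at most
$$c_i=\zeta_0+\min\{[y_i]_-,h\}\le3h.$$
Since $q\le2$, (14) gives $\sum_ic_i^2\le2d\zeta_0^2+2kh^2=10kh^2$. Thus $(s/d)\sum_ic_i^2\le160Lh^2$. By Fact 2, $|g'_S(y)-\mathbb Eg'_S(y)|\le20Lh$ except with probability $2e^{-L}$.

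Define $f_0(y)=\frac{16\epsilon}R\max\{\mathbb Eg'_S(y),\psi(y)\}$ at these points. Together with Step 2, we have shown the following for each fixed $y\in\mathbb R^d$. Outside an event of probability $3e^{-L}$, a regular $S$ satisfies
$$|f_S(y)-f_0(y)|\le\Delta\qquad\text{and}\qquad f_S(y)\ge-2\epsilon.\tag{15}$$

*Step 4: indistinguishability.* Let the oracle for $f_S$ return $f_0$ wherever that is admissible, and $f_S$ elsewhere. Run any algorithm on $f_0$. Its $N$ queries and its output are independent of $S$.

With probability at least $1-(3N+5)e^{-L}\ge3/4$, the set $S$ is regular and (15) holds at all these points. On that event the run on the oracle for $f_S$ is identical, and by (13) its error is at least $2\epsilon$. Hence some regular $S$ forces an expected error of at least $3\epsilon/2$. ∎

## VII. Conclusions

The error that randomized zeroth-order convex optimization can tolerate on a body is $\epsilon/H$, where $H$ is the least mass of a concealed transport for the hardest distribution of targets. This characterization is variational. We computed the threshold explicitly for $1\le p\le q\le2$, up to logarithms, and attained it in polynomial time. Closed forms for other bodies, such as the nuclear-norm ball, remain open. We also do not know whether the threshold can be attained in polynomial time on every body.
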